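# Product tests decode classical-quantum polar codes up to the Holevo rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilde, Landon-Cardinal, and Hayden showed that $N\,I(W_{\rm acc})$ bits of a length-$N$ classical-quantum polar code can be decoded by *product tests*, which coherently process the outcomes of a product measurement. Here $I(W_{\rm acc})$ is the accessible information. They concluded that the remaining bits should require collective measurements. We show that product tests suffice. For every binary-input channel $W$ with finite-dimensional outputs, and every rate below its symmetric Holevo information $I(W)$, we construct a polar code in which each information bit is decoded by a single product test. The block error probability is $O(1/N)$. The tests for the easy bits use the quantum Zeno effect to steer the received state until the hard bits become easy. We also determine what this costs when the two output states do not commute and are real in a common basis, which covers all noncommuting qubit and pure-state channels. Over all codes that use the two inputs equally often on average, and with ancillas allowed, the least block error of such a decoder at rate $I(W)-\delta$ is $\Theta(1/(\delta N))$, for small fixed $\delta$ and large $N$.

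## 1 Introduction

Arıkan's polar codes [1] reach the symmetric capacity of a classical channel with a decoder that decides one bit at a time. Wilde and Guha [3] extended them to channels with classical input and quantum output (cq channels). There they reach the symmetric Holevo information $I(W)$, but each decision is a collective measurement of all $N$ outputs.

Wilde, Landon-Cardinal, and Hayden [4] asked how many of these decisions must be collective. Their non-collective alternative measures each output coherently, computes one bit from the outcomes, reads that bit, and undoes the computation. We call this a product test. They showed that product tests recover $N\,I(W_{\rm acc})$ information bits, and suggested that the other $N(I(W)-I(W_{\rm acc}))$ need a collective strategy.

We show that the second number can be reduced to zero. Call a decoder a *product decoder* if it performs exactly one product test for each information bit and takes the outcome as its estimate of that bit.

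**Theorem 1.** *Let $W$ be a binary-input cq channel with finite-dimensional outputs, and let $R<I(W)$. For all large $N=2^\nu$ there is a polar code of rate at least $R$ with a product decoder whose block error probability, averaged over the frozen bits, is $O(1/N)$. The decoder treats the bits in the usual order, keeps no quantum system other than the $N$ outputs between tests, and takes $O(N^2)$ steps. The implied constants depend on $W$ and $R$.*

As in [4], an operation on a single output or an arithmetic operation on likelihood ratios counts as one step.

The error in Theorem 1 decays much more slowly than that of the collective decoder. Our second result shows that this is unavoidable for a large class of channels, and finds the dependence on the gap to capacity. Call $W$ *real* if its two output states are real matrices in some orthonormal basis. Every qubit channel and every pure-state channel with binary input is real. Call a code *balanced* if the expected number of ones in its codeword is $N/2$. Let $P^*(N,\delta)$ be the infimum of the block error probability over all balanced codes with $\lceil (I(W)-\delta)N\rceil$ message bits and all product decoders with ancillas (Section 2).

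**Theorem 2.** *Let $W$ be real, with finite-dimensional outputs that do not commute. There are constants $c_1,c_2,\delta_0>0$, depending only on $W$, such that for $0<\delta<\delta_0$,*
$$
\frac{c_1}{\delta}\le\liminf_{N\to\infty}N P^*(N,\delta)\le\limsup_{N\to\infty}N P^*(N,\delta)\le\frac{c_2}{\delta}.
$$

Up to constants, the optimal error probability is therefore the reciprocal of the number of bits given up. Polar codes with random frozen bits are balanced, so for these channels the order $1/N$ in Theorem 1 is optimal near capacity.

To our knowledge, the count in [4] has remained the best published one for product tests. Later polar decoders based on belief propagation with quantum messages [5, 6, 7] apply joint unitaries to the outputs, and their tests are not in general product tests. Ordinary local measurements are not enough: for two pure states, Shor [8] proved that even adaptive ones cannot beat the single-copy capacity. A product test differs from these because it reveals one bit and preserves coherence among the outcomes consistent with that bit.

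Several of our tools are known. Dragging a state by repeated measurement is an old idea [9]. Its conditional form underlies interaction-free measurement [10], and projections can supply universal computation [11, 12]. The difficulty here is that the decoder has no spare measurements, since every outcome must equal a message bit, and it may have no pure qubit. Our lower bound starts from the comparison of Fisher informations by which Holevo [15] and Fuchs and Caves [14] proved the Holevo bound. Its new ingredient is a strict inequality that holds uniformly in the blocklength (Lemma 9).

Section 2 defines the model. Section 3 shows how product tests can apply unitaries while they decode. Section 4 proves Theorem 1 and Section 5 proves Theorem 2. Section 6 specializes both to the pure-loss bosonic channel. Two auxiliary constructions appear in the appendices.

## 2 Preliminaries

The channel is $W:x\to\rho_x$, with $x\in\{0,1\}$ and $\rho_x$ a density operator on $\mathbb C^d$. Write
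$$
\bar\rho=\tfrac12(\rho_0+\rho_1),\qquad \Delta=\tfrac12(\rho_0-\rho_1),\qquad \rho_{x^N}=\rho_{x_1}\otimes\cdots\otimes\rho_{x_N}.
$$
The symmetric Holevo information is $I(W)=\frac12\sum_xD(\rho_x\|\bar\rho)$, where $D$ is the relative entropy. The fidelity is $F(W)=\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1$. For a classical channel it equals the Bhattacharyya parameter $Z=\sum_y\sqrt{p(y|0)p(y|1)}$.

Every measurement of $W$ induces a classical channel with $Z\ge F(W)$, and measuring in a suitable orthonormal basis gives equality [14]. We call such a basis a *Fuchs-Caves basis*. For singular states its existence follows by compactness.

A *product test* is specified by an orthonormal basis for each system and a Boolean function $g$. It is the projective measurement
$$
\Pi^{(b)}=\sum_{y^N:\,g(y^N)=b}|y_1\rangle\langle y_1|\otimes\cdots\otimes|y_N\rangle\langle y_N|,\qquad b\in\{0,1\}.
$$
This is the operation performed by a circuit of the form in Figure 1 of [4], whose work registers return exactly to zero.

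A *code* maps uniform message bits $M_1,\dots,M_K$ and an independent public random string $S$, such as the frozen bits, to a codeword $X^N$. A *product decoder* performs $K$ product tests. The $i$th may depend on $S$ and the earlier outcomes, and its outcome is the estimate of $M_i$. A product decoder *with ancillas* also holds any number of $d$-dimensional systems prepared in $|0\rangle$. Each is a separate tensor factor in every test.

Let $\psi=\sum_{s,m}\sqrt{\Pr(s,m)}\,|s,m\rangle\otimes\psi_{s,m}$, where $\psi_{s,m}$ purifies the receiver's state. Let $\Pi_i$ be the projector, controlled on $|s,m\rangle$, onto outcome $m_i$ of the test selected by $s$ and $m_1^{i-1}$. The block error probability $P_e$ then satisfies
$$
1-P_e=\|\Pi_K\cdots\Pi_1\psi\|^2. \tag{1}
$$
Whenever an operator below depends on frozen or previously decoded bits, it is understood to be controlled on this register.

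We call the unitary $\Pi^{(0)}-\Pi^{(1)}$ associated with a product test a *product reflection*. The identity is one, and so is any tensor product of product reflections. Conjugating a product reflection by a tensor product of single-system unitaries gives another product reflection. In a circuit made of both kinds of gate, all single-system unitaries can therefore be moved to the end.

Single-system unitaries together with any entangling two-system gate generate every unitary on $(\mathbb C^d)^{\otimes k}$ exactly [17]. Taking the gate $I-2|00\rangle\langle00|$ gives the following.

**Lemma 3.** *Every unitary on $(\mathbb C^d)^{\otimes k}$ is a finite sequence of product reflections followed by single-system unitaries.*

## 3 The Zeno Check

A *check* is a product test whose outcomes we call pass (0) and fail (1). We identify a check with its pass projector. The first lemma is the standard Zeno estimate.

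**Lemma 4.** *On $\mathcal H_0\oplus(\mathcal H_1\otimes\mathbb C^2)$, let $e_\theta=\cos\theta\,|0\rangle+\sin\theta\,|1\rangle$ and $Q_\theta=I\oplus(I\otimes|e_\theta\rangle\langle e_\theta|)$. If $\phi=\phi_0\oplus(\phi_1\otimes e_0)$, then*
$$
\big\|Q_{\Theta}\cdots Q_{2\Theta/T}\,Q_{\Theta/T}\,\phi-\phi_0\oplus(\phi_1\otimes e_\Theta)\big\|\le\frac{\Theta^2}{2T}\|\phi_1\|.
$$

*Proof.* The projectors produce $\phi_0\oplus\cos^T(\Theta/T)\,\phi_1\otimes e_\Theta$, and $1-\cos^T(\Theta/T)\le\Theta^2/(2T)$. ∎

Set aside $n$ *control* systems, each with a basis $|0\rangle,\dots,|d-1\rangle$. Call the symbols $2,\dots,d-1$ *blank*. A vector is *ready* if it is supported on control strings whose first nonblank symbol exists and equals $0$. For qubits this just says that the first control qubit is $|0\rangle$.

**Lemma 5.** *Let $I-2P$ be a product reflection on systems other than the controls. For every $T$ there are $T$ checks, acting on those systems and the controls, such that every ready $\phi$ satisfies*
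$$
\|Q_T\cdots Q_1\phi-(I-2P)\phi\|\le\frac{\pi^2}{2T}\|\phi\|.
$$

*Proof.* Let $\theta=\pi t/T$. The $t$th check uses the basis $e_\theta,e_{\theta+\pi/2},|2\rangle,\dots,|d-1\rangle$ on each control, and the product basis of $P$ on the other systems. It fails exactly when the other systems lie in the range of $P$ and the first nonblank control outcome is $e_{\theta+\pi/2}$.

Apply Lemma 4. Take $\mathcal H_1\otimes\mathbb C^2$ to be the part of the range of $P$ in which some control is nonblank, with $\mathbb C^2$ the first such control. Since $e_\pi=-e_0$, the target vector is $(I-2P)\phi$. ∎

The channel outputs may have full rank, so the controls need not be ready initially. Checks can make them ready at a comparable cost.

**Lemma 6.** *Suppose that $\bar\rho$ is not a multiple of the identity. There is a constant $C$ with the following property. For all $N\ge2$ there is $n\le C\log N$ such that, for every $T\ge1$, there are a contraction $G$ and $T'\le 9T+C\log^2N$ checks, all acting on $n$ controls, for which every purification $\psi$ of $\bar\rho^{\otimes n}$ satisfies*
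$$
G\psi\text{ is ready},\qquad\|G\psi\|\ge1-\frac1N,\qquad\|Q_{T'}\cdots Q_1\psi-G\psi\|\le\frac CT+\frac1N .
$$

The proof is in Appendix A.

A product decoder cannot spend a test on a check, so we combine each check with the decoding of a bit. Suppose that a product test on some of the outputs decides a message bit, and let $\Gamma$ project onto its correct outcome. Let $Q$ be a check on other systems. The XOR of the two outcomes defines a *single* product test. It returns the correct message bit on the range of
$$
\Pi=\Gamma Q+(I-\Gamma)(I-Q).
$$
We say that the bit *carries* the check.

**Lemma 7.** *Let $\Pi_t=\Gamma_tQ_t+(I-\Gamma_t)(I-Q_t)$, where every projector $\Gamma_t$ commutes with every projector $Q_{t'}$. For all $\phi$,*
$$
\|\Pi_T\cdots\Pi_1\phi-Q_T\cdots Q_1\phi\|\le\sum_{t}\|(I-\Gamma_t)\phi\|.
$$

*Proof.* The difference equals $\sum_t\Pi_T\cdots\Pi_{t+1}(\Pi_t-Q_t)Q_{t-1}\cdots Q_1\phi$. We have $\Pi_t-Q_t=(I-2Q_t)(I-\Gamma_t)$. Move $I-\Gamma_t$ to the right, and note that all other factors are contractions. ∎

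Thus $T$ reliably decodable bits pay for one product reflection, on arbitrarily many systems, with error $O(1/T)$.

## 4 Decoding Classical-Quantum Polar Codes

### 4.1 Review

The polar encoder sends $u^N$ to $x^N=u^NG_N$. The bits indexed by a set $\mathcal A$ form the message, and the others are uniformly random and public. The synthesized channel $W_N^{(i)}$ has input $u_i$ and outputs $u_1^{i-1}$ together with the $N$ received systems, the later bits being uniform. We use three facts.

**(P1) Block structure** [1]. Let $N=km$, with $k$ and $m$ powers of two. Cut $u^N$ into consecutive *segments* $u^{(1)},\dots,u^{(k)}$ of length $m$, and put $v^{(a)}=u^{(a)}G_m$. The $b$th *block* of $k$ consecutive symbols of $x^N$ is $(v^{(1)}_b,\dots,v^{(k)}_b)G_k$. Given the earlier segments, segment $a$ is therefore a polar code of length $m$ for the channel $W_k^{(a)}$.

**(P2) Comparison with erasures.** Send a length-$m$ polar code through independent classical channels with Bhattacharyya parameters at most $\zeta_1,\dots,\zeta_m$. Let $\epsilon_j(\zeta_1,\dots,\zeta_m)$ be the erasure probability of index $j$ when these are replaced by erasure channels with erasure probabilities $\zeta_b$. This function is nondecreasing in each argument. Given the correct earlier bits, the likelihood ratio decision for bit $j$ errs with probability at most $\epsilon_j$ and takes $O(m)$ steps. The bound follows from the recursions $Z^-\le Z_1+Z_2-Z_1Z_2$ and $Z^+=Z_1Z_2$ of [1], which also hold for unequal channels and are equalities for erasure channels.

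**(P3) Polarization** [2, 3]. For $0<\beta<1/2$, the fraction of indices with $F(W_N^{(i)})<2^{-N^\beta}$ tends to $I(W)$. For the erasure channel with parameter $\zeta$, this limit is $1-\zeta$.

### 4.2 Main Result

We now prove Theorem 1. If $\rho_0$ and $\rho_1$ commute, Arıkan's decoder in a common eigenbasis suffices. Assume that they do not, so that $\bar\rho$ is not a multiple of the identity.

In each segment, the first few information bits will be readable from either half of the blocks. While they are read from one half, they carry checks that rotate the other half. Once both halves are rotated, product tests can read the rest of the segment.

**Constants.** Call $a\in\{1,\dots,k\}$ *active* if $F(W_k^{(a)})\le\eta$. By (P3), we can fix $\eta\in(0,1)$ and powers of two $\ell$ and $k$ such that
$$
\frac{\#\{\text{active }a\}}{k}\Big(1-\eta-\frac1\ell\Big)>R. \tag{2}
$$

**Rotations.** Consider one block and an active $a$. Let $v\in\{0,1\}^{a-1}$ list the block's bits from earlier segments. Let $\sigma_{v,0}$ and $\sigma_{v,1}$ be its states given $v$ and the next bit.

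We define unitaries recursively over the active indices. Let $U^{\rm old}_{a,v}$ be the product of the rotations assigned to the block in earlier active segments. It is determined by $v$, and is the identity for the first active $a$. By Lemma 3, there is a product $V_{a,v}$ of product reflections such that
$$
U^{\rm new}_{a,v}=V_{a,v}U^{\rm old}_{a,v}
$$
maps a Fuchs-Caves basis for $\sigma_{v,0},\sigma_{v,1}$ to a product basis. Call this the *new basis*. There are finitely many pairs $(a,v)$, so after padding with identities each $V_{a,v}$ has the same number $L$ of factors.

Measuring the new basis after $U^{\rm new}_{a,v}$, and including $v$ in the output, gives a classical channel with Bhattacharyya parameter $F(W_k^{(a)})\le\eta$.

We also need some information from a block that has not yet been rotated. Tensor products of rank-one projectors span all operators. Hence, whenever $\sigma_{v,0}\ne\sigma_{v,1}$, some product basis gives them different outcome distributions after $U^{\rm old}_{a,v}$. Call it the *old basis*, and choose it arbitrarily if the two states are equal. They differ for at least one $v$, because $F(W_k^{(a)})<1$. The resulting classical channel therefore has Bhattacharyya parameter below one. Fix $\zeta\in[\eta,1)$ that bounds these parameters for all active $a$.

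**The information set.** Let $m=N/k$ and $\varepsilon=2^{-N^{1/3}}$. Divide the blocks into groups of $\ell$ consecutive blocks, and label the groups alternately *left* and *right*. Freeze the inactive segments. In each active segment, take two kinds of index $j\in\{1,\dots,m\}$ as information bits and freeze the rest.

- *Payload indices* are those $j>m/\ell$ with $\epsilon_j(\eta,\dots,\eta)\le\varepsilon$. By (P3), there are at least $(1-\eta-1/\ell-o(1))m$ of them.
- *Clock indices* are those $j\in(m/2\ell,\ m/\ell]$ for which $\epsilon_j\le\varepsilon$ when the blocks on either side have parameter $1$ and those on the other side have parameter $\zeta$.

To count the clock indices, note that for $j\in(m/2\ell,\ m/\ell]$ the recursion begins with $\log_2\ell$ minus steps, followed by one plus step. The minus steps turn each group into an erasure channel with parameter $1$ or $1-(1-\zeta)^\ell$, according to its side. The plus step multiplies the parameters of adjacent groups. What remains is a polar code of length $m/2\ell$ for erasure probability $1-(1-\zeta)^\ell<1$. By (P3), each active segment has $\Omega(N)$ clock indices.

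By (2), the rate is at least $R$ for large $N$.

Use the first $n=O(\log N)$ outputs as the controls of Lemma 6. Their joint state is $\bar\rho^{\otimes n}$, since $x^N$ is uniform. The blocks containing them are *reserved*: they are never read and never rotated by any $V_{a,v}$. In (P2), this amounts to conditioning on at most $n$ erasures, an event of probability at least $\eta^n$. Every decision used below thus errs with probability at most
$$
\varepsilon'=\eta^{-n}\varepsilon=N^{O(1)}2^{-N^{1/3}}. \tag{3}
$$

**The decoder.** Choose $T=\Theta(N)$ so that each active segment has at least $(9+2L)T+C\log^2N$ clock indices. On reaching active segment $a$, the decoder knows $v$ for each block, provided that its earlier decisions were correct. It decodes the information bits in increasing order by likelihood ratio decisions, as follows.

1. In the first active segment only, the initial clock bits carry the checks of Lemma 6. They are read from the right blocks in the old basis.
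2. The next $LT$ clock bits are read from the right blocks in the old basis. They carry checks that apply $V_{a,v}$ to every left block. The tensor product of these rotations consists of $L$ product reflections, and each receives $T$ checks from Lemma 5.
3. The next $LT$ clock bits are read from the left blocks in the new basis. They carry checks that rotate the right blocks in the same way.
4. The remaining information bits carry no checks. They are read from all unreserved blocks in the new basis.

Each bit is the outcome of one product test. Its Boolean function is a likelihood ratio decision, possibly XORed with a check, and both take $O(N)$ steps to compute. The total is $O(N^2)$.

**Error analysis.** Divide the tests into *runs*: step 1, each reflection in steps 2 and 3, and each step 4. There are at most $k(2L+1)+1$ runs, which is a constant.

Before each run, define an ideal vector $\phi$ by applying to $\psi$ the operations intended so far, namely $G$ and the exact reflections. After the first run, $\phi$ is ready. In $\phi$, the blocks read during the run have undergone exactly the unitary $U^{\rm old}$ or $U^{\rm new}$ for which their basis was chosen. All other operations applied to $\psi$ are contractions that commute with the run's projectors $\Gamma_t$. Hence (3) gives
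$$
\|(I-\Gamma_t)\phi\|^2\le\varepsilon' .
$$
Within a run, the checks and the decisions act on disjoint outputs. By Lemmas 5–7, the run's projectors take $\phi$ to within
$$
O(1/T)+1/N+N\sqrt{\varepsilon'}=O(1/N)
$$
of the next ideal vector. Projectors do not increase distances, so these errors add. The final ideal vector has norm at least $1-1/N$, and (1) gives $P_e=O(1/N)$. ∎

## 5 The Optimal Error Probability

In this section $W$ is real and noncommuting. The lower bound combines two facts. A reliable decoder moves the state slowly, so its early bits must be readable from the undisturbed outputs. On the other hand, a code within $\delta$ of capacity can begin with only $O(\delta N)$ such bits.

### 5.1 A Classical Channel That Dominates Product Measurements

Restrict to the support of $\bar\rho$. On real symmetric matrices, $\operatorname{Tr}\{\bar\rho AB\}$ is an inner product and $\operatorname{Tr}\{\Delta AB\}$ is a symmetric bilinear form. Choose an orthonormal basis $\{E_z\}$ that diagonalizes the form, so that
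$$
\operatorname{Tr}\{\rho_xE_zE_{z'}\}=(1+(-1)^xt_z)\,\delta_{zz'}.
$$
Expand $I=\sum_z\alpha_zE_z$, and define
$$
\widehat W(z|x)=\alpha_z^2\,(1+(-1)^xt_z).
$$
These numbers are nonnegative and sum to $\operatorname{Tr}\rho_x=1$, so $\widehat W$ is a classical channel. In this section $Z^N$ denotes its output on input $X^N$, and $\bar p$ its output distribution on a uniform bit.

For a real function $f$ of $z^j$, put $\hat f=\sum_{z^j}f(z^j)\bigotimes_{i\le j}\alpha_{z_i}E_{z_i}$. The orthogonality relation gives, for every $x^j$,
$$
\operatorname{Tr}\{\rho_{x^j}\hat f\}=\mathbb E[f(Z^j)\mid x^j],\qquad \operatorname{Tr}\{\rho_{x^j}\hat f^2\}=\mathbb E[f(Z^j)^2\mid x^j]. \tag{4}
$$

**Lemma 8.** *Let $U$ be a classical variable jointly distributed with $X^N$, and let $Y^N$ be the outcome of a fixed product measurement on the outputs of $W$. Then $I(U;Y^N)\le I(U;Z^N)$.*

*Proof.* First let $N=1$. As a function of $p=\Pr(X=0)$, the information $I(X;Y)$ in nats has second derivative
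$$
-\max_f\big\{2\,\mathbb E[f(Y)|0]-2\,\mathbb E[f(Y)|1]-\mathbb E_p[f(Y)^2]\big\},
$$
and the same holds for $Z$.

We may replace the POVM elements $\Lambda_y$ by their real parts. Given $f$, write $H=\sum_yf(y)\Lambda_y=\sum_zh_zE_z$, and recall that $H^2\le\sum_yf(y)^2\Lambda_y$. Define $f'(z)=h_z/\alpha_z$ where $\alpha_z\ne0$. Then
$$
\mathbb E[f'(Z)|x]=\operatorname{Tr}\{\rho_xH\}=\mathbb E[f(Y)|x],\qquad \mathbb E[f'(Z)^2|x]\le\operatorname{Tr}\{\rho_xH^2\}\le\mathbb E[f(Y)^2|x].
$$
Thus $I(X;Z)-I(X;Y)$ is concave in $p$. Since $I(U;Y)=I(X;Y)-I(X;Y|U)$, and likewise for $Z$, Jensen's inequality gives $I(U;Y)\le I(U;Z)$.

For general $N$, replace $Y_j$ by $Z_j$ one coordinate at a time, applying the case $N=1$ conditionally on the other outputs. This is the usual tensorization of the less noisy order [16]. ∎

**Lemma 9.** *There is $c>0$, depending only on $W$, such that the following holds for all $N$. If $\sigma$ and $P$ are the outputs of $W^{\otimes N}$ and $\widehat W^{\otimes N}$ on the same input distribution, then*
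$$
D(\sigma\|\bar\rho^{\otimes N})\ge(1+c)\,D(P\|\bar p^{\otimes N}).
$$

*Proof.* We work in nats. Fix $j\le N$. Let $\mu_1$ be the law of $X^j$, and let $\mu_0$ be the law obtained by replacing $X_j$ with an independent uniform bit. The combination $\mu_s=(1-s)\mu_0+s\mu_1$ is a probability distribution for $-1\le s\le1$, because $\mu_{-1}$ is $\mu_1$ with the last bit flipped. Its outputs under the two channels have the form
$$
\omega_s=\tau\otimes\bar\rho+s\,\xi\otimes\Delta,\qquad P_s=\tau'\otimes\bar p+s\,\xi'\otimes\Delta'.
$$
Here $\tau=\mathbb E[\rho_{X^{j-1}}]$ and $\xi=\mathbb E[(-1)^{X_j}\rho_{X^{j-1}}]$, and primes denote the same objects for $\widehat W$.

The two divergences in the lemma are the sums over $j$ of $D(\omega_1\|\omega_0)$ and $D(P_1\|P_0)$, so it suffices to compare these. By Taylor's formula,
$$
D(\omega_1\|\omega_0)=\int_0^1(1-s)\,\mathcal I(s)\,ds,\qquad D(P_1\|P_0)=\int_0^1(1-s)\,\mathcal J(s)\,ds,
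$$
where the second derivatives are the Kubo-Mori and classical Fisher informations:
$$
\mathcal I(s)=\max_{H=H^\dagger}\Big\{2\operatorname{Tr}\{(\xi\otimes\Delta)H\}-\int_0^1\operatorname{Tr}\{\omega_s^\theta H\omega_s^{1-\theta}H\}\,d\theta\Big\},
$$
$$
\mathcal J(s)=\max_f\Big\{2\sum(\xi'\otimes\Delta')f-\sum P_sf^2\Big\}.
$$
For any state $\omega$, expanding in its eigenbasis and using the weighted arithmetic-geometric mean inequality gives
$$
0\le\operatorname{Tr}\{\omega^\theta H\omega^{1-\theta}H\}\le\operatorname{Tr}\{\omega H^2\}. \tag{5}
$$
We make three comparisons.

*First, $\mathcal I(s)\ge\mathcal J(s)$.* Take $H=\hat f$ for the optimal $f$, and use (4) and (5).

*Second, the inequality is strict at $s=0$ by a fixed factor.* In a real eigenbasis of $\bar\rho$, with eigenvalues $\lambda_a$, the two informations for a single use are
$$
\mathcal I_W=\sum_{a,b}\frac{\Delta_{ab}^2}{\int_0^1\lambda_a^\theta\lambda_b^{1-\theta}d\theta},\qquad
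\mathcal J_W=\sum_z\alpha_z^2t_z^2=\sum_{a,b}\frac{\Delta_{ab}^2}{(\lambda_a+\lambda_b)/2}.
$$
The last equality holds because both sums equal the maximum of $2\operatorname{Tr}\{\Delta H\}-\operatorname{Tr}\{\bar\rho H^2\}$ over real symmetric $H$. Noncommutativity gives $\Delta_{ab}\neq0$ for some $\lambda_a\ne\lambda_b$. Hence $\kappa=\mathcal I_W/\mathcal J_W>1$.

Now $\mathcal J(0)=\mathcal J'\mathcal J_W$, where $\mathcal J'=\sum(\xi')^2/\tau'$. Let $f=\xi'/\tau'$ on the support of $\tau'$. By (4), $\operatorname{Tr}\{\xi\hat f\}=\operatorname{Tr}\{\tau\hat f^2\}=\mathcal J'$. Let $A$ be the single-use maximizer, for which
$$
\operatorname{Tr}\{\Delta A\}=\int_0^1\operatorname{Tr}\{\bar\rho^\theta A\bar\rho^{1-\theta}A\}\,d\theta=\mathcal I_W .
$$
Taking $H=\hat f\otimes A$ and applying (5) to the first factor gives
$$
\mathcal I(0)\ge\mathcal J'\,\mathcal I_W=\kappa\,\mathcal J(0).
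$$

*Third, the gain persists for small $s$.* For $0\le s<1$ we have $(1+s)\omega_0-\omega_s=s\,\omega_{-1}\ge0$ and $P_s\ge(1-s)P_0$. Since $x\mapsto x^\theta$ is operator monotone, the variational formulas give
$$
\mathcal I(s)\ge\frac{\mathcal I(0)}{1+s},\qquad\mathcal J(s)\le\frac{\mathcal J(0)}{1-s}.
$$
In particular, $D(P_1\|P_0)\le\mathcal J(0)$.

Put $s_0=(\kappa-1)/(\kappa+1)$. Use the first comparison for $s>s_0$ and the other two for $s\le s_0$:
$$
D(\omega_1\|\omega_0)-D(P_1\|P_0)\ge\mathcal J(0)\int_0^{s_0}\Big(\kappa\frac{1-s}{1+s}-1\Big)ds .
$$
The integral is positive and depends only on $\kappa$. Taking it as $c$ proves the lemma. ∎

### 5.2 The Lower Bound

Let $h_2$ be the binary entropy, and define $e_*\in(0,1/2)$ by $(1+c)(1-h_2(e_*))=1+c/2$. Consider any balanced code and any product decoder with ancillas. Set
$$
t=\min\{K,\lfloor e_*/P_e\rfloor\},
$$
with $t=K$ if $P_e=0$.

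We first show that the first $t$ bits are readable from the undisturbed state, by an argument familiar from quantum union bounds [20]. Let $\psi_i=\Pi_i\cdots\Pi_1\psi$. Then $\|\psi_{i-1}-\psi_i\|^2=\|\psi_{i-1}\|^2-\|\psi_i\|^2$, and by (1) these numbers sum to $P_e$. Since $(I-\Pi_i)\psi_i=0$, the Cauchy-Schwarz inequality gives
$$
\|(I-\Pi_i)\psi\|^2\le\|\psi-\psi_i\|^2\le iP_e\le e_*\qquad(i\le t).
$$
Given $S$ and $M_1^{i-1}$, a product measurement of the undisturbed outputs therefore guesses $M_i$ with average error at most $e_*$. The ancillas contribute only independent randomness to this guess. Fano's inequality and Lemma 8, applied for each value of $(S,M_1^{i-1})$, give
$$
I(M_i;Z^N\mid S,M_1^{i-1})\ge1-h_2(e_*).
$$
The right-hand side no longer refers to the bases used for bit $i$, and $Z^N$ is the same variable for every $i$, so we can apply the chain rule. Put $U=(S,M_1^t)$, and let $\sigma_U$ and $P_U$ be the outputs of the two channels given $U$. By Lemma 9,
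$$
\mathbb E\,D(\sigma_U\|\bar\rho^{\otimes N})\ge(1+c)\,\mathbb E\,D(P_U\|\bar p^{\otimes N})\ge(1+c)\,I(U;Z^N)\ge(1+c/2)\,t. \tag{6}
$$

For an upper bound, let $B^N$ denote the quantum outputs. The code is balanced, so $\mathbb E\,D(\rho_{X^N}\|\bar\rho^{\otimes N})=N\,I(W)$. The Holevo bound and Fano's inequality then give
$$
\mathbb E\,D(\sigma_U\|\bar\rho^{\otimes N})=N\,I(W)-I(M_1^K;B^N\mid U)\le N\,I(W)-(K-t)+1+KP_e. \tag{7}
$$
With $K=\lceil(I(W)-\delta)N\rceil$, inequalities (6) and (7) yield
$$
\tfrac c2\,t\le\delta N+1+KP_e. \tag{8}
$$

Choose $\delta_0$ so that $\frac c2(I(W)-\delta_0)>\delta_0$. If $t=K$, then $KP_e\le e_*$, and (8) fails for large $N$. Hence $t>e_*/P_e-1$. Multiplying (8) by $P_e$ gives
$$
\tfrac c2e_*\le\delta NP_e+(1+\tfrac c2)P_e+NP_e^2 .
$$
Along any sequence with $NP_e$ bounded, the last two terms vanish. This proves the lower bound in Theorem 2, with $c_1=ce_*/2$. ∎

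### 5.3 A Matching Decoder

In Section 4, the number $L$ of reflections depends on the gap to capacity. Ancillas remove this dependence. We use two levels of each ancilla as a qubit.

**Lemma 10.** *Let $O$ be a real orthogonal matrix on $q$ qubits, and let $\gamma>0$. With ancillas, four product reflections followed by a measurement in a product basis can simulate applying $O$ and measuring in the standard basis, to total variation distance $\gamma$ on every input.*

This is a weak form of the constant-depth synthesis theorem of Nehoran, Slote, and Yuen [18]. We claim no novelty for it or for the Gaussian change of variables behind it. A short proof appears in Appendix B.

Take a Wilde-Guha code [3] of large constant length $k$, with rate at least $I(W)-\delta/4$ and error at most $\gamma$. Its decoding POVM can be taken real, because $W$ is real.

Move each output into $\lceil\log_2d\rceil$ ancilla qubits. By Lemma 3, doing this for all outputs in parallel takes a number $L_0$ of reflections that depends only on $d$. Dilate the POVM to a real orthogonal matrix on these and further qubits, and apply Lemma 10. Thus $L=L_0+4$ reflections and a product measurement decode this inner code with error at most $2\gamma$. For small $\gamma$ and large $k$, Fano's inequality shows that the induced classical channel has mutual information above $k(I(W)-\delta/2)$ on a uniform input.

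Let $N_1\in(\delta N/8,\ \delta N/4]$ be a power of two. On the first $N_1$ uses, send a classical polar code for the Fuchs-Caves measurement of $W$. By (P2) and (P3), it can hold $LT$ bits, each with error probability at most $2^{-N_1^{1/3}}$, where
$$
T=\Big\lfloor\frac{(1-F(W))N_1}{2L}\Big\rfloor .
$$
These are the first $LT$ message bits.

Fill the other uses with inner blocks having independent frozen bits, and pad with public random symbols. Send the remaining message bits across the blocks with a public random outer code. Since
$$
(1-\delta/4)(I(W)-\delta/2)>I(W)-\delta,
$$
the classical random coding bound gives the outer code exponentially small error. Every transmitted symbol is uniform, so the code is balanced.

The first $LT$ bits carry the checks of Lemma 5, with one ancilla as the control, and apply the $L$ reflections to all blocks at once. Each later bit of the outer decoder's answer is a Boolean function of outcomes in one fixed product basis. These product tests commute, and together they reproduce the outer decoder. By Lemmas 5 and 7, the norm in (1) is at least $1-L\pi^2/(2T)-o(1/N)$. Therefore
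$$
\limsup_{N\to\infty}NP_e\le\frac{16\pi^2L^2}{(1-F(W))\,\delta}.
$$
Since $L$ does not depend on $\delta$, this completes the proof of Theorem 2. ∎

## 6 Decoding the Pure-Loss Bosonic Channel

Binary phase-shift keying with received mean photon number $E$ produces two pure states with overlap $e^{-2E}$. On their two-dimensional span, this is a real noncommuting channel with
$$
I(W)=h_2\Big(\frac{1+e^{-2E}}2\Big),\qquad I(W_{\rm acc})=1-h_2\Big(\frac{1-\sqrt{1-e^{-4E}}}{2}\Big).
$$
Figure 2 of [4] plots the fraction $1-I(W_{\rm acc})/I(W)$ of bits left to collective decoding. It is about 90% at $E=10^{-8}$ and tends to one as $E\to0$.

By Theorem 1, this fraction can be zero for every $E>0$ and every rate below $I(W)$. Theorem 2 shows that near capacity the block error is then at least of order $1/(\delta N)$. For this channel the lower bound also covers unbalanced codes, because $D(\rho_0\|\bar\rho)=D(\rho_1\|\bar\rho)$ makes (7) valid for every code.

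## 7 Conclusion

When only vanishing block error is required, the product tests of [4] reach the symmetric Holevo rate of every finite-dimensional binary-input channel, with Arıkan's encoder and one test per information bit. The disturbance caused by the tests is what makes this possible. For real noncommuting channels, the restriction to product tests is paid for in reliability: the best block error of a balanced code near capacity, with ancillas, has order $1/(\delta N)$.

We have not optimized the constants, and the decoder is not a practical proposal. We do not know whether the upper bound in Theorem 2 holds without ancillas, or whether its lower bound holds for pairs of states that are not real. Equation (4) is where the proof of the lower bound needs real states.

## Appendix A. Preparing the Control Systems

We prove Lemma 6 by a form of algorithmic cooling [13]. The construction shortens a majority vote two symbols at a time. Long votes rarely need correction, so the total cost does not grow with $N$.

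### A.1 The initial projection

Use an eigenbasis of $\bar\rho$ in which $|0\rangle$ has the largest eigenvalue $\lambda_0$ and $|1\rangle$ has the smallest, $\lambda_1$. Consider an infinite i.i.d. string drawn from the spectrum. Let $s_1,s_2,\dots$ be its nonblank symbols and $\tau_1<\tau_2<\cdots$ their positions. The $s_i$ are independent bits with mean $p=\lambda_1/(\lambda_0+\lambda_1)<1/2$. They are independent of the positions, whose gaps are i.i.d. geometric variables.

For $0\le r\le r_0$, let $\mathcal S_r$ be the set of length-$n$ strings that have at least $2r_0+1$ nonblank symbols and satisfy
$$
s_1+\dots+s_{2r+1}\le r .
$$
By the Chernoff bound, we can choose $r_0,n=O(\log N)$ with $\Pr(\mathcal S_{r_0})\ge1-N^{-2}$. Replacing $\psi$ by its projection onto $\mathcal S_{r_0}$ changes it by at most $1/N$. This projection is used only in the analysis. A vector supported on $\mathcal S_0$ is ready.

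### A.2 Moving from $\mathcal S_r$ to $\mathcal S_{r-1}$

We use a standard matching [19]. For $w\in\{0,1\}^{2r-1}$ of weight $r$, let $i$ be the first index at which the partial sums of the numbers $2w_l-1$ attain their maximum. Then $w_i=1$. Let $w^\flat$ be $w$ with this bit changed to zero. The partial sums of $w^\flat$, including the empty sum, attain their maximum for the last time at $i-1$. Hence $w\mapsto w^\flat$ is injective.

Perform rounds $r=r_0,\dots,1$. The nonblank symbols of a string in $\mathcal S_r\setminus\mathcal S_{r-1}$ begin with $(w,0,0)$, where $w$ has length $2r-1$ and weight $r$. Move all such strings in three steps:
$$
(w,0,0)\to(w,1,0)\to(w,1,1)\to(w^\flat,1,1).
$$
Each step changes one symbol and is injective. The three sets of targets are disjoint and lie outside $\mathcal S_r$, so every target is unoccupied when a string moves to it. After the round, the vector is supported on $\mathcal S_{r-1}$.

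Split each step into $n$ *moves*, according to the position $j$ of the symbol that changes. For one move, let $\mathcal H_1$ be spanned by the values that its source strings take outside position $j$, tensored with all non-control systems. Let $\mathbb C^2$ be the nonblank subspace at position $j$, with $e_0$ the source symbol and $e_{\pi/2}$ the target symbol.

The targets are unoccupied, so Lemma 4 applies with $\Theta=\pi/2$. Each $Q_\theta$ is a check in which only the basis at position $j$ is rotated, and its Boolean function takes $O(n)$ steps to evaluate. The ideal move extends to a signed permutation of the strings. Let $G$ be the initial projection followed by all the ideal moves.

### A.3 The cost

Earlier rounds change a zero to a one only at nonblank indices larger than $2r+1$. A string therefore takes part in a move of round $r$ at position $j$ only if it originally satisfied $s_1+\dots+s_{2r-1}\ge r$ and $\tau_{2r+1}\ge j$.

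These two events are independent. The first has probability at most $\vartheta^{2r-1}$, where $\vartheta=2\sqrt{p(1-p)}<1$. The second has probability $O(r^8/j^8)$ by Markov's inequality, since $\mathbb E\,\tau_{2r+1}^8\le(2r+1)^8\,\mathbb E\,\tau_1^8$. In Lemma 4 we thus have
$$
\|\phi_1\|=O\big(\vartheta^{r-1/2}\,r^4/j^4\big).
$$

Give this move $\lceil T/(r^2j^2)\rceil$ checks. The total number of checks is at most
$$
3(\pi^2/6)^2T+3r_0n\le9T+O(\log^2N).
$$
The total error of the moves is at most
$$
\frac{O(1)}{T}\sum_{r,j\ge1}\vartheta^{r-1/2}\,\frac{r^6}{j^2}=O(1/T).
$$
Adding the error $1/N$ of the initial projection proves Lemma 6. ∎

## Appendix B. A Measurement from Four Reflections

We prove Lemma 10. For any function $f$, the map $|a\rangle|b\rangle\mapsto|a\rangle|b\oplus f(a)\rangle$ is a product reflection. Indeed, it is diagonal with entries $\pm1$ when the first register is written in the standard basis and the second in the Hadamard basis. If $f$ is injective, two such maps send $|a\rangle|0\rangle$ to $|0\rangle|f(a)\rangle$.

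Let $J=2^q$, and let $h$ be a large power of two. Given $\sum_za_z|z\rangle$, append a uniform superposition over $i\in\{1,\dots,h\}$, which is a product state of qubits. Use two reflections to replace $|z,i\rangle$ by the string of $Jh$ bits whose only one is at position $(z,i)$. Apply a Hadamard gate to each of these bits. The result is
$$
\Phi a=2^{-Jh/2}\sum_{r\in\{0,1\}^{Jh}}\big(a\cdot g(r)\big)\,|r\rangle,\qquad g_z(r)=h^{-1/2}\sum_{i=1}^h(-1)^{r_{z,i}} .
$$

Let $r$ be uniform and let $h\to\infty$. Both $g(r)$ and $Og(r)$ converge in distribution to a standard Gaussian vector in $\mathbb R^J$, and both have second moment exactly $J$. Their quadratic Wasserstein distance therefore tends to zero. By Birkhoff's theorem, an optimal coupling is given by a permutation $\pi$ of the strings. For large $h$,
$$
\mathbb E\,\|g(\pi(r))-Og(r)\|^2\le\gamma^2 .
$$

Apply $\pi$ with two more reflections. Since $a\cdot g(r)=(Oa)\cdot(Og(r))$, the Cauchy-Schwarz inequality shows that the result is within $\gamma\|a\|$ of $\Phi Oa$. Measuring $\Phi Oa$ in the Hadamard basis gives a string with a single one, at a position $(z,i)$, and the label $z$ has probability $|(Oa)_z|^2$. Finally, move the single-qubit gates to the end, as in Section 2, and absorb them into the measurement basis. ∎
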